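# Efficient estimation in functional single index models for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest attainable asymptotic covariance for the index in the functional single index model of Jiang and Wang (2011), and construct an estimator that attains it. The design may be sparse or dense, and the covariates longitudinal or time-invariant. Dependence within a subject is unrestricted, and no initial estimate is assumed. Optimality is established by a matching local asymptotic minimax bound. For sparse data, the efficient influence function exploits the randomness of the visit times and can be nonlinear in the errors. In an example with two visits per subject, its variance is smaller, by an arbitrarily large factor, than those of minimum average variance estimation and of optimally weighted generalized estimating equations.

## 1. Introduction

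The single-index model
$$\mathbb E(Y\mid Z)=m(\beta_0^\top Z)\tag{1.1}$$
relates a response $Y$ to a covariate $Z\in\mathbb R^p$ through a unit vector $\beta_0$ and an unknown link $m$. For independent observations, $\sqrt n$-consistent estimators of $\beta_0$ include semiparametric least squares [Ichimura (1993)] and minimum average variance estimation, or MAVE [Xia et al. (2002)]. The best possible covariance is also understood [Newey and Stoker (1993), Kuchibhotla and Patra (2020)]. Xu et al. (2026) study the further gain available when the error is independent of $Z$.

For longitudinal data, Jiang and Wang (2011) introduced the model
$$\mathbb E\{Y(t)\mid Z(t)\}=\mu(t,\beta_0^\top Z(t)),\tag{1.2}$$
in which each subject is observed at i.i.d. times that are independent of its trajectories. Their Theorem 3.1 states that a longitudinal version of MAVE is asymptotically normal at rate $\sqrt n$, provided that it is started within $O(n^{-1/2})$ of $\beta_0$. Our aim is to replace the covariance in that theorem by the optimal one, and to dispense with the starting value.

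Later work has sought efficiency through generalized estimating equations (GEE). Chen et al. (2015) weight by the inverse within-subject covariance in a partially linear single-index model, for sparse and dense data, and raise the question of full efficiency in their Remark 2. Cai and Wang (2019) attain an information bound in that model. Wang, Carroll and Lin (2005) and Cheng, Honda and Li (2016) do so in partially linear and semivarying coefficient models.

These results do not settle the problem for (1.2), for two reasons. First, covariance weighting relies on each error having mean zero given the covariates at *all* visits. Model (1.2) conditions only on the current covariate, and GEE can then be inconsistent [Pepe and Anderson (1994), Lai and Small (2007)]. Second, those bounds treat the visit times as ordinary covariates. The independence of the times from the trajectories carries additional information. We show that GEE can be arbitrarily inefficient for this reason, even for time-invariant covariates, where it is valid.

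Several of our tools have precedents. We remove the link by pairwise differencing [Ahn and Powell (1993)] and combine a growing number of moment conditions [Chamberlain (1987)]. Hristache and Patilea (2011) describe bounds as limits of this kind when the conditioning variables differ between equations. The use of the sampling design to reduce variance comes from the theory of missing data [Robins, Rotnitzky and Zhao (1994), Graham (2011)], where Robins and Rotnitzky (1995) found that GEE need not be efficient under dropout from a fixed schedule. Patilea and Saidi (2026) use control variates based on visit times to estimate a mean function. The main new step here is the lower bound. It shows that the design restrictions we use exhaust the information in a continuous-time model, and it requires constructing least favorable distributions of whole trajectories.

Section 2 defines the estimator. Section 3 gives its limit distribution, its optimality and a comparison with earlier methods. Section 4 contains an example and Section 5 a discussion. Assumptions and proofs are in the Appendices.

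## 2. Methodology

After rescaling, let $t\in[0,1]$ and $|Z(t)|\le1$. Subject $i$, $1\le i\le n$, has visits $O_{ij}=(T_{ij},Z_{ij},Y_{ij})$, of which the first $N_i\ge1$ are observed. The $N_i$ are i.i.d. and independent of everything else. A visit is generated by drawing a time from a distribution $G$, evaluating the trajectories and adding any measurement error.

Given the subject, its visits are therefore i.i.d. from a random probability measure $\Lambda_i$ with time marginal $G$. The $\Lambda_i$ are i.i.d. with law $P$, and $P_k=\mathbb E\Lambda^{\otimes k}$ is the law of $k$ visits. A specified subvector $B$ of $Z$, possibly empty or all of $Z$, is time-invariant. Model (1.2) restricts only $P_1$.

Write $Z=(Z^{(1)},X^\top)^\top$ and $\beta(\theta)=(1,\theta^\top)^\top/\sqrt{1+|\theta|^2}$, with Jacobian $\dot\beta(\theta)$, and let $\beta_0=\beta(\theta_0)$. Put
$$W^\theta=(T,Z^{(1)}+\theta^\top X),\qquad W=W^{\theta_0},\qquad F_0=\mu(T,\beta_0^\top Z),$$
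$$\epsilon=Y-F_0,\qquad D=\mu_u(T,\beta_0^\top Z)\,\dot\beta(\theta_0)^\top Z,$$
where $\mu_u$ is the derivative in the second argument. For a function $b$ of $k$ visits, $S_i(b)$ is its average over all ordered $k$-tuples of distinct observed visits of subject $i$, and is zero if $N_i<k$. We write $\|\cdot\|$ for the $L^2$ norm. For a function $\nu$ on $[0,1]\times[-1,1]$, $\|\nu\|_*$ is the sum of $\sup|\nu|$, $\sup|\nabla\nu|$ and the Lipschitz constant of $\nabla\nu$.

### 2.1. Estimation

All our estimating functions compare two subjects $i\ne i'$. Let $K_h$ be the uniform density on $[-h,h]^2$. Given a current value $\vartheta$, a function $\zeta(t,z)$ and a function $u$ of one visit, define
$$H_\zeta[u](i,i')=\frac1{2N_iN_{i'}}\sum_{j,j'}K_h(W^\vartheta_{ij}-W^\vartheta_{i'j'})(\zeta_{ij}-\zeta_{i'j'})(u_{ij}-u_{i'j'}).\tag{2.1}$$
When $u$ is a residual, the error in the fitted link nearly cancels in (2.1).

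Two further families express the sampling design. For a function $b$ of $k\ge1$ visits and a function $c$ of time, let $b\otimes c=b(O_1,\dots,O_k)c(T_{k+1})$ and
$$H_{b,c}(i,i')=1(N_i>k,\ N_{i'}>k)\{S_i(b\otimes c)-S_i(c)S_{i'}(b)\},\tag{2.2}$$
$$H_b(i,i')=1(N_i>k,\ N_{i'}=k)\{S_i(b)-S_{i'}(b)\}.\tag{2.3}$$
Both have mean zero and neither involves $\theta$. They are useful because they are correlated with (2.1).

Let $\zeta$, $b$ and $c$ range over the sines and cosines of linear forms with rational coefficients, for all $k$. Arrange the resulting kernels (2.1)–(2.3) in one sequence $H_1,H_2,\dots$, in such a way that a function $\zeta$ appearing in $H_\ell$ has Lipschitz constant at most $\ell$. We use the first $L$ kernels.

### 2.2. Algorithm

1. Divide the subjects into groups $I_0,\dots,I_5$ of size $\lfloor n/(7\log n)\rfloor$ and a group $I_6$ containing the rest.

2. Let $(\tilde\beta,\tilde\mu)$ minimize
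$$\frac1{|I_0|}\sum_{i\in I_0}S_i[\{Y-\nu(T,\beta^\top Z)\}^2]+\lambda\|\nu\|_*^2\tag{2.4}$$
over functions $\nu$ and unit vectors $\beta$ with $\beta_1\ge0$. Define $\hat\theta_{(0)}$ by $\beta(\hat\theta_{(0)})=\tilde\beta$. Then carry out steps 3 and 4 for $r=1,\dots,6$.

3. Set $\vartheta=\hat\theta_{(r-1)}$, $\tilde\epsilon=Y-\tilde\mu(T,\beta(\vartheta)^\top Z)$ and $\tilde D=\tilde\mu_u(T,\beta(\vartheta)^\top Z)\dot\beta(\vartheta)^\top Z$. Let $H=(H_1,\dots,H_L)^\top$, with $u=\tilde\epsilon$ in (2.1), and let $\hat U$ be its average over pairs $i\ne i'$ in $I_r$. Let $\hat J$ be the $L\times(p-1)$ matrix whose rows are the corresponding averages of $H_\zeta[\tilde D^\top]$ for kernels (2.1), and zero for the others. With indices in $I_r$, put
$$\hat\xi_i=\frac1{|I_r|-1}\sum_{i'\ne i}\{H(i,i')+H(i',i)\},\qquad \hat\Omega=\frac1{|I_r|}\sum_i\hat\xi_i\hat\xi_i^\top+\frac1LI.$$

4. Compute $\hat V=(\hat J^\top\hat\Omega^{-1}\hat J)^{-1}$ and $\hat\theta_{(r)}=\vartheta+\hat V\hat J^\top\hat\Omega^{-1}\hat U$.

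5. Report $\hat\theta=\hat\theta_{(6)}$, $\hat\beta=\beta(\hat\theta)$ and the last $\hat V$.

A minimizer of (2.4) exists by the Arzelà–Ascoli theorem, and we take a measurable one. If $\tilde\beta_1=0$ or an inverse does not exist, the output is arbitrary. These events have probability tending to zero.

### 2.3. Bandwidth and other tuning constants

We take
$$h=n^{-12/25},\qquad \lambda=n^{-1/2}\log n,\qquad L=\lceil\log n\rceil.$$
The same values serve for sparse and dense designs. Neither $G$ nor the law of $N$ needs to be known.

## 3. Asymptotic results

We call the design *sparse* if the law of $N$ is fixed and *dense* if $N\to\infty$ in probability. Assumptions A.1–A.5 are listed in Appendix A.

Let $q$ be the density of $W$ and $a_\zeta=q(W)\{\zeta-\mathbb E(\zeta\mid W)\}$. To first order, a subject contributes $S(a_\zeta\epsilon)$ to the average of (2.1). For (2.2) and (2.3), the contributions $\mathbb E\{H(1,2)+H(2,1)\mid\text{subject }1\}$ are exactly
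$$\Pr(N>k)\,1(N>k)\,S\{(b-P_kb)\otimes(c-Gc)\},\tag{3.1}$$
$$\{\Pr(N=k)1(N>k)-\Pr(N>k)1(N=k)\}\,S(b-P_kb).\tag{3.2}$$
Let $\xi\in\mathbb R^L$ collect the contributions of the first $L$ kernels. Let $\mathcal N$ be the closed linear span in $L^2$ of all functions (3.1) and (3.2). Trigonometric functions span a dense subspace of $L^2$ of any probability measure, so $\mathcal N$ contains (3.1) and (3.2) for all square integrable $b$ and $c$. Every $\psi\in\mathcal N$ satisfies $\mathbb E(\psi\mid\Lambda)=0$ and $\mathbb E(\psi\mid N)=0$.

Let $\mathcal A$ be the set of square integrable $a(T,Z)\in\mathbb R^{p-1}$ such that
$$\mathbb E(a\mid W)=0,\qquad \mathbb E(aD^\top)=I.$$
It contains $a_0=\Gamma^{-1}\{D-\mathbb E(D\mid W)\}$, where $\Gamma=\mathbb E\operatorname{cov}(D\mid W)$. Define
$$\Phi=\begin{cases}\{S(a\epsilon)+\psi:\ a\in\mathcal A,\ \psi\in\mathcal N^{p-1}\},&\text{sparse design},\\ \{\int a\epsilon\,d\Lambda:\ a\in\mathcal A\},&\text{dense design}.\end{cases}$$
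Let $\phi^*$ be the element of least norm in the closure of the affine set $\Phi$, and put
$$V=\mathbb E(\phi^*\phi^{*\top}).$$
Differences of members of $\Phi$ form a linear space that is stable under multiplication by constant matrices, and $\phi^*$ is orthogonal to it. Hence
$$\mathbb E(\phi\phi^{*\top})=V\qquad\text{for all }\phi\in\Phi.\tag{3.3}$$

Write $\tilde O_p$ for a stochastic order up to a power of $\log n$, and let $\delta_n=n^{-1/4}\log n$. In Appendix B we show that, on the event $|\hat\theta_{(r-1)}-\theta_0|\le\delta_n$, one iteration gives
$$\hat\theta_{(r)}-\theta_0=\frac1{|I_r|}\sum_{i\in I_r}\phi_{n,i}+\tilde O_p(n^{-1/20})|\hat\theta_{(r-1)}-\theta_0|+o_p(n^{-1/2}),\tag{3.4}$$
where the $\phi_{n,i}$ are i.i.d. and centered, and
$$\|\phi_n-\phi^*\|\to0,\qquad \hat V\to V\ \text{in probability}.\tag{3.5}$$
By Lemma D.2, $|\hat\theta_{(0)}-\theta_0|\le\delta_n$ with probability tending to one. Induction in (3.4) gives $\hat\theta_{(r)}-\theta_0=\tilde O_p(n^{-1/4-r/20})$ for $r\le5$. At $r=6$ the middle term is thus $o_p(n^{-1/2})$. Since $|I_6|/n\to1$, the central limit theorem and the delta method yield our first result.

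**Theorem 3.1.** *Under assumptions A.1–A.5,*
$$\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\phi_i^*+o_p(1),\qquad \sqrt n(\hat\beta-\beta_0)\xrightarrow{\mathcal D}N_p(0,\Sigma),$$
*where $\Sigma=\dot\beta(\theta_0)V\dot\beta(\theta_0)^\top$. The matrix $\dot\beta(\hat\theta)\hat V\dot\beta(\hat\theta)^\top$ is consistent for $\Sigma$.*

To show that $V$ cannot be improved, we follow Hájek (1972) and Koshevnik and Levit (1976) in taking the worst risk over a neighborhood and then shrinking the neighborhood.

An *$\eta$-neighbor* of $P$ is a law $Q=(1-\eta)P+\eta P'$. Here $P'$ has the same law of $(T,Z)$ and the same regression function as $P$, satisfies A.2, and has $\mathbb E_{P'}\epsilon^2\le\mathbb E_P\epsilon^2+1$. If the design is sparse and $N$ is unbounded, a neighbor may also replace $N$ by $\min(N,M)$, where $M\ge2$ and $\Pr(N>M)\le\eta$. Every neighbor satisfies A.1–A.5.

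A *path* through $Q$ is a family of laws $Q_\tau$ of $\Lambda$ that is differentiable in quadratic mean at $Q_0=Q$. We require that $\sup_\tau\mathbb E_\tau Y^2<\infty$ and that $Q_\tau$ obey (1.2) with parameter $\theta_\tau=\theta_0+\tau\dot\theta$ and link $\mu+\tau\dot\mu$, for some $\dot\theta$ and some $\dot\mu$ with $\|\dot\mu\|_*<\infty$.

Fix $v\in\mathbb R^{p-1}$ and a bounded, continuous, even loss $\rho\ge0$ that is nondecreasing on $[0,\infty)$. For an estimator sequence $\check\theta$, let
$$\mathcal R_\eta(\check\theta)=\sup\ \limsup_{n\to\infty}\ \max_{\tau\in\mathcal F}\ \mathbb E_{\tau/\sqrt n}\,\rho\{\sqrt n\,v^\top(\check\theta-\theta_{\tau/\sqrt n})\},$$
where the supremum is over $\eta$-neighbors, paths through them and finite sets $\mathcal F\subset\mathbb R$.

**Theorem 3.2.** *Under assumptions A.1–A.5, every estimator sequence satisfies*
$$\lim_{\eta\downarrow0}\mathcal R_\eta(\check\theta)\ \ge\ \mathbb E\rho\{N(0,v^\top Vv)\}.$$
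*Equality holds for $\check\theta=\hat\theta$, for every $v$ and $\rho$.*

We next compare $V$ with existing covariances. Call $\phi=\sum_{j\le N}\alpha_j\epsilon_j$ a *linear influence function* if $\alpha_j=\alpha(T_j,Z_j;\{T_{j'}\}_{j'\ne j})$, $\mathbb E(N^2|\alpha_1|^2)<\infty$, and
$$\mathbb E\sum_j\alpha_j\nu(W_j)=0\ \text{ for all bounded }\nu,\qquad \mathbb E\sum_j\alpha_jD_j^\top=I.\tag{3.6}$$
Conditions (3.6) say that, to first order, the estimator ignores changes in the link and follows changes in $\theta$.

The expansion behind Theorem 3.1 of Jiang and Wang (2011) corresponds to $\alpha_j=a_0(T_j,Z_j)/\mathbb EN$. Here we read their matrix $\tilde G$ as $\mathbb E\{\mu_u^2\operatorname{cov}(Z\mid W)\}$, the value it takes in part (i) of their Appendix B. When the covariates are time-invariant, the influence functions of profile GEE are also linear, for any working covariance that depends on times and covariates.

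**Theorem 3.3.** *Under assumptions A.1–A.5, every linear influence function satisfies*
$$\mathbb E(\phi\phi^\top)=V+\mathbb E\{(\phi-\phi^*)(\phi-\phi^*)^\top\}.$$
*Moreover, with $p=2$, time-invariant covariates and two visits per subject, $V$ can be an arbitrarily small fraction of the least variance of a linear influence function.*

The first assertion is proved in Appendix C and the second in the next section.

## 4. An example

Let $N=2$ and let $G$ be uniform. Let $Z=(Z^{(1)},X)$ be time-invariant and uniform on $[-\frac12,\frac12]^2$. Take $\theta_0=0$ and $\mu(t,u)=\sqrt{12}\,u$, so that $D=\sqrt{12}\,X$, $\mathbb ED^2=1$ and $a_0=D$. The error is a cycle with a random phase, plus measurement error:
$$\epsilon_j=w(T_j+\omega)+\sigma e_j,\qquad w(x)=x-\lfloor x\rfloor-\tfrac12.$$
Here $\omega$ is uniform on $[0,1]$, the $e_j$ are standard normal, and all these variables are independent of each other and of the times and covariates. Assumptions A.1–A.5 hold. For $0\le x\le1$, the covariance of the cycle at lag $x$ is
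$$\int_0^1w(y)w(y+x)\,dy=\tfrac1{12}-\tfrac12x(1-x).\tag{4.1}$$

**Linear influence functions.** Given $(T_1,T_2,Z)$, the variables $\epsilon_1+\epsilon_2$ and $\epsilon_1-\epsilon_2$ are uncorrelated. By (4.1), the first has variance at least $1/12$. Since $\mathbb E\{(\alpha_1+\alpha_2)D\}=1$,
$$\mathbb E(\alpha_1\epsilon_1+\alpha_2\epsilon_2)^2\ge\frac{\mathbb E(\alpha_1+\alpha_2)^2}{48}\ge\frac1{48}.$$
For MAVE the variance is $1/24+\sigma^2/2$.

**The optimal variance.** Let $\chi(O_1,T_2)=D\,w(\epsilon_1+\frac12+T_2-T_1)$. It has mean zero given $O_1$ and given $T_2$. It is therefore an $L^2$ limit of sums of products of centered functions, so $S(\chi)\in\mathcal N$ and $S(D\epsilon)-S(\chi)\in\Phi$. This function is the average of two terms, each distributed as
$$D\{\sigma e_2+w(T_2+\omega)-w(T_2+\omega+\sigma e_1)\}.$$
By (4.1), $\int_0^1\{w(y)-w(y+x)\}^2dy\le|x|$ for all real $x$. Hence
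$$V\le\sigma^2+\sigma.$$

Letting $\sigma\downarrow0$ proves the second assertion of Theorem 3.3. At $\sigma=0$, two visits per subject already give $\hat\beta-\beta_0=o_p(n^{-1/2})$. The gain arises because one visit predicts the error at the other in a nonlinear way.

## 5. Discussion and conclusions

Theorems 3.1 and 3.2 identify the optimal first-order behavior of index estimators in model (1.2). They require no model for the within-subject covariance, no joint density for repeated visits and no moment of $N$. The link needs only a Lipschitz gradient, and the density of the index may vanish or jump.

Our conditions are not nested with those of Jiang and Wang (2011). Global identifiability replaces their starting value, and A.4 asks for slight smoothness of the covariate density where they ask for three derivatives of the index density. Unlike MAVE, our procedure uses a bandwidth much smaller than the one appropriate for estimating the link. The sample splitting and the slow growth of $L$ are chosen for the proofs, and we make no claim about finite samples.

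Optimality is meant in the neighborhood sense of Theorem 3.2, with the covariate law unrestricted along paths. Smaller variances may be possible in smaller models, for instance if longitudinal covariates are known to be unaffected by earlier responses. If $V$ is singular, some contrasts are estimated faster than $n^{-1/2}$, and we do not determine their rate.

## Appendix A: Assumptions

Let $p\ge2$, and let $C<\infty$ and $\gamma\in(0,1]$ be constants, which need not be known.

**A.1** Either the law of $N$ does not depend on $n$ and $\Pr(N\ge2)>0$, or $N\to\infty$ in probability. The law $P$ does not depend on $n$.

**A.2** $\mathbb E(\epsilon\mid T,Z)=0$, $\mathbb E(\epsilon^2\mid T,Z)$ is bounded, and $\mathbb E|\epsilon|^{2+\gamma}<\infty$.

**A.3** $\|\mu\|_*<\infty$, and the first coordinate of $\beta_0$ is positive.

**A.4** The vector $(T,Z^{(1)},X)$ has a bounded density $f$ with respect to $dt\,dz\,\kappa(dx)$, for a finite measure $\kappa$. With $f$ extended by zero, for all $x$, $y_1$ and $y_2$,
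$$\iint|f(t+y_1,z+y_2,x)-f(t,z,x)|\,dt\,dz\le C(|y_1|+|y_2|)^\gamma.$$

**A.5** $\Gamma$ is nonsingular. If $\nu(T,\beta^\top Z)=F_0$ almost surely, with $|\beta|=1$ and $\|\nu\|_*<\infty$, then $\beta=\pm\beta_0$.

Assumption A.4 allows all covariates but one to be discrete. Below, $C$ and $\varsigma$ are positive constants that may change from line to line. We repeatedly use Jensen's inequality in the form $\mathbb E\{|S(b)|^r\mid N\}\le P_k|b|^r$, $r\ge1$. It makes the bounds independent of the law of $N$.

## Appendix B: Proofs of (3.4) and (3.5)

Let $\Omega=\mathbb E(\xi\xi^\top)+I/L$. Let $J$ have rows $\mathbb E(a_\zeta D^\top)$ for kernels (2.1), and zero rows otherwise. Define
$$A=(J^\top\Omega^{-1}J)^{-1}J^\top\Omega^{-1},\qquad \phi_n=A\xi.$$

*Proof of the first part of (3.5).* Suppose that $a(T,Z)\in L^2$ satisfies $\mathbb E(a\mid W)=0$ and is orthogonal to all $a_\zeta$. Then $\mathbb E\{a\,q(W)\zeta\}=0$ for all $\zeta$. Since $q(W)>0$ almost surely, $a=0$. Thus the $a_\zeta$ span a dense subspace of $\{a:\mathbb E(a\mid W)=0\}$.

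Any $a\in\mathcal A$ can therefore be approximated by a finite combination $a'$ of the $a_\zeta$, and then by $\{\mathbb E(a'D^\top)\}^{-1}a'\in\mathcal A$. By A.2, the map $a\mapsto a\epsilon$ is continuous in $L^2$. In the dense case we also have
$$\Big\|S(a\epsilon)-\int a\epsilon\,d\Lambda\Big\|^2\le\|a\epsilon\|^2\,\mathbb E(1/N)\to0.$$
Consequently, for each $\delta>0$ there is a fixed matrix $A_0$, padded with zero columns as $L$ grows, such that
$$A_0J=I,\qquad \limsup_n\|A_0\xi-\phi^*\|\le\delta.\tag{B.1}$$
In particular, the least singular value of $J$ is bounded away from zero for large $n$.

By the Gauss–Markov theorem, $A$ minimizes $\operatorname{tr}(A\Omega A^\top)=\|A\xi\|^2+\operatorname{tr}(AA^\top)/L$ subject to $AJ=I$. Hence (B.1) gives $\limsup_n\operatorname{tr}(A\Omega A^\top)\le\operatorname{tr}V$.

On the other hand, $AJ=I$ implies that $\phi_n\in\Phi$ in the sparse case and $\mathbb E(\phi_n\mid\Lambda)\in\Phi$ in the dense case. In both cases (3.3) gives $\mathbb E(\phi_n\phi^{*\top})=V$, so that
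$$\operatorname{tr}(A\Omega A^\top)=\operatorname{tr}V+\|\phi_n-\phi^*\|^2+\operatorname{tr}(AA^\top)/L.$$
The last two terms must tend to zero. Thus
$$\|\phi_n-\phi^*\|\to0,\qquad (J^\top\Omega^{-1}J)^{-1}=A\Omega A^\top\to V.\qquad\square\tag{B.2}$$

*Proof of (3.4) and of the second part of (3.5).* Condition on the earlier groups. By Lemma D.2 we may treat $\tilde\mu$ and $\vartheta$ as fixed, with
$$\|\tilde\mu\|_*\le C,\qquad \|(\tilde\mu-\mu)(T,\beta_0^\top Z)\|\le\delta_n,\qquad |\vartheta-\theta_0|\le\delta_n.$$
All bounds below are uniform over such values and over $\ell\le L$. Let $n'=|I_r|$, and let $d$ and $\nabla d$ denote $\tilde\mu-\mu$ and its gradient at $(T,\beta(\vartheta)^\top Z)$. This point has a bounded density by A.4. Lemma D.1 and Taylor's formula give
$$\|d\|\le C\delta_n,\qquad \|\nabla d\|+\|\tilde D-D\|\le C\delta_n^{1/5},\tag{B.3}$$
$$\tilde\epsilon=\epsilon-d-D^\top(\vartheta-\theta_0)+O(|\vartheta-\theta_0|^2).\tag{B.4}$$

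(i) *Moments of (2.1).* Let primes on $W^\vartheta$, $\zeta$, $u$ and $d$ refer to a visit of an independent subject. Define
$$\tilde a_\zeta=\mathbb E\{K_h(W^\vartheta-W'^\vartheta)(\zeta-\zeta')\mid O\},\qquad \mathcal Lu=\mathbb E\{K_h(W^\vartheta-W'^\vartheta)(\zeta-\zeta')(u-u')\mid O\}.$$
Since $W^\vartheta$ has a bounded density, the conditional expectations of $K_h$ and $h^2K_h^2$ given either visit are bounded. Symmetry and the Cauchy–Schwarz inequality then give
$$\begin{gathered}\mathbb EH_\zeta[u]=\mathbb E(\tilde a_\zeta u),\qquad 2\,\mathbb E\{H_\zeta[u](1,2)\mid\text{subject }1\}=S_1(\mathcal Lu),\\ |\tilde a_\zeta|\le C,\qquad \|\mathcal Lu\|\le C\|u\|,\qquad \mathbb EH_\zeta[u]^2\le Ch^{-2}\|u\|^2.\end{gathered}\tag{B.5}$$
Moreover, $\mathcal L\epsilon=\tilde a_\zeta\epsilon$ by A.2.

(ii) *Approximation of $a_\zeta$.* Put $q_{\zeta,\vartheta}(t,y)=\int(\zeta f)(t,y-\vartheta^\top x,x)\,\kappa(dx)$. Then
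$$\tilde a_\zeta=\zeta\,(K_h*q_{1,\vartheta})(W^\vartheta)-(K_h*q_{\zeta,\vartheta})(W^\vartheta),\qquad a_\zeta=\zeta\,q_{1,\theta_0}(W)-q_{\zeta,\theta_0}(W).$$
The function $\zeta f$ satisfies the inequality in A.4 with constant $CL$. For every shift $y\in\mathbb R^2$ with $|y|\le\delta_n$, it follows that
$$\int_{\mathbb R^2}|(K_h*q_{\zeta,\vartheta})(\cdot+y)-q_{\zeta,\theta_0}|\le CL\delta_n^\gamma,$$
and likewise with $1$ in place of $\zeta$. Given $X=x$, the difference $W^\vartheta-W$ is such a shift. Integrating against the bounded density of $(W,X)$ gives $\mathbb E|\tilde a_\zeta-a_\zeta|\le CL\delta_n^\gamma$. Both functions are bounded, so A.2 and (B.3)–(B.5) imply
$$\|\tilde a_\zeta-a_\zeta\|+\|\mathcal L\tilde\epsilon-a_\zeta\epsilon\|=O(n^{-\varsigma}).\tag{B.6}$$

(iii) *The vector $\hat U$ and the matrix $\hat J$.* On the support of the kernel, $|d-d'|\le C(h|\nabla d|+h^2)$. Therefore
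$$|\mathbb EH_\zeta[d]|\le C(h\delta_n^{1/5}+h^2)=O(n^{-1/2-\varsigma}).$$
Define $\tilde J$ like $J$, with $\tilde a_\zeta$ in place of $a_\zeta$. By (B.4) and (B.5), coordinatewise,
$$\mathbb E\hat U=-\tilde J(\vartheta-\theta_0)+O(|\vartheta-\theta_0|^2+n^{-1/2-\varsigma}).$$

Apply Hoeffding's decomposition to a coordinate of $\hat U-\mathbb E\hat U$. Its degenerate part has norm at most $C/(n'h)=O(n^{-1/2-\varsigma})$. By (B.6), its linear part differs from the same coordinate of $\bar\xi=\sum_{i\in I_r}\xi_i/n'$ by $O(n^{-1/2-\varsigma})$ in norm. These statements also hold for (2.2) and (2.3), which are bounded and centered and have projections (3.1) and (3.2).

The same decomposition and (B.3) give $\hat J=\tilde J+\tilde O_p(n^{-1/20})$, while (B.6) gives $\tilde J=J+O(n^{-\varsigma})$. As there are only $L$ coordinates,
$$\hat U=\bar\xi-\hat J(\vartheta-\theta_0)+\tilde O_p(n^{-1/20})|\vartheta-\theta_0|+O_p(n^{-1/2-\varsigma}).\tag{B.7}$$

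(iv) *The weights.* Given subject $i$, the vector $\hat\xi_i$ is an average of independent terms. By (B.5) and (B.6),
$$\mathbb E(\hat\xi_{i\ell}-\xi_{i\ell})^2\le C/(n'h^2)+O(n^{-\varsigma})=O(n^{-\varsigma}).$$
The $\xi_{i\ell}$ have uniformly bounded moments of order $2+\gamma$. For independent centered variables and $1\le r\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum x_i|^r\le2\sum\mathbb E|x_i|^r$. Applied to the centered entries of $\xi_i\xi_i^\top$ with exponent $1+\gamma/2$, this yields $\hat\Omega-\Omega=O_p(n^{-\varsigma})$.

The eigenvalues of $\Omega$ lie in $[1/L,CL]$, and the singular values of $J$ lie in $[1/C,C\sqrt L]$. Matrix inversion therefore magnifies these errors by at most a power of $\log n$. Thus $\hat A=\hat V\hat J^\top\hat\Omega^{-1}$ satisfies $\hat A=\tilde O_p(1)$ and $\hat A-A=O_p(n^{-\varsigma})$, and $\hat V\to V$ by (B.2). Multiplying (B.7) by $\hat A$, and using $\hat A\hat J=I$ and $\bar\xi=\tilde O_p(n^{-1/2})$, proves (3.4). $\square$

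## Appendix C: Proofs of Theorems 3.2 and 3.3

For a signed measure $\dot Q$ on subjects, write $\dot Q_m=\int\Lambda^{\otimes m}d\dot Q$. For a signed measure $\alpha$ and a probability measure $R$, let $\|\alpha\|_R$ be the $L^2(R)$ norm of $d\alpha/dR$, taken to be infinite if there is no density. This norm does not increase when a Markov kernel is applied to both measures. Also, $\|\alpha\|_Q\le x^{-1/2}\|\alpha\|_R$ whenever $Q\ge xR$ with $x>0$.

*Proof of Theorem 3.2.* Put $s=v^\top\phi^*$ and $\sigma_v^2=v^\top Vv$. In parts (i)–(iii), let $\dot\theta=Vv$.

(i) *The structure of $s$.* For a dense design, put $s_k=s_k^\circ=\mathbb E(s\mid O_1,\dots,O_k)$. For a sparse design, put
$$s_k=\mathbb E(s\mid N\ge k,\ O_1,\dots,O_k)\qquad\text{whenever }\Pr(N\ge k)>0.$$

In the sparse case, $s$ is symmetric in the visits, has mean zero given $N$, and is orthogonal to $\mathcal N$. The function $s_k$ is a weighted mean of the restriction of $s$ to $\{N=k\}$ and of $\mathbb E(s_{k+1}\mid O_1,\dots,O_k)$. If both weights are positive, orthogonality to (3.2) says that these two functions are equal. Hence $(s_k)$ is a martingale and $s=s_N$.

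Next, $(O_1,\dots,O_k)$ and $T_{k+1}$ are independent. By (3.1), $s_{k+1}$ is orthogonal to all products of centered functions of these two arguments. Its conditional mean is therefore additive:
$$\mathbb E(s_{k+1}\mid O_1,\dots,O_k,T_{k+1})=s_k+\iota(T_{k+1}),\qquad \iota(t)=\mathbb E(s_1\mid T_1=t).\tag{C.1}$$
Let $s_k^\circ=s_k-\sum_{j\le k}\iota(T_j)$ and $s_0^\circ=\mathbb E(s_1^\circ\mid B)$. Then $\|s_k^\circ\|^2=\|s_k\|^2-k\|\iota\|^2$ for $k\ge1$, and
$$\mathbb E(s_{k+1}^\circ\mid B,O_1,\dots,O_k,T_{k+1})=s_k^\circ.\tag{C.2}$$
For $k\ge1$ this follows from (C.1). For $k=0$, compute $\mathbb E(s_2^\circ\mid B,T_2)$ in two ways. Conditioning first on $(O_1,T_2)$ gives $s_0^\circ$, and conditioning first on $O_2$ gives $\mathbb E\{s_1^\circ(O_2)\mid B,T_2\}$.

In both designs, (3.3) gives $\mathbb E(a\epsilon s_1)=\dot\theta=\mathbb E(aD^\top)\dot\theta$ for all $a\in\mathcal A$. The coordinates of such $a$ span $\{a:\mathbb E(a\mid W)=0\}$. Hence, for some square integrable $\dot\mu_0$,
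$$\mathbb E(s_1^\circ\epsilon\mid T,Z)=\mathbb E(s_1\epsilon\mid T,Z)=D^\top\dot\theta+\dot\mu_0(T,\beta_0^\top Z).\tag{C.3}$$

(ii) *A nearly least favorable path.* Fix $\eta\in(0,1)$ and $\delta>0$. For a sparse design, let $M$ be the largest value of $N$ if there is one, and otherwise choose $M\ge2$ with $\Pr(N>M)\le\eta$. By (C.2) and Lemma D.3, there are a law $R$ with $R_1=P_1$, and a signed measure $\dot P$ of mass zero with bounded density relative to $R$, such that
$$\|\dot P_m-s_m^\circ P_m\|_{R_m}\le\delta\qquad(1\le m\le M).\tag{C.4}$$
For a dense design, (C.4) holds for all $m$ if we take $R=P$ and let $d\dot P/dP$ be a bounded centered approximation of $s$. In that case set $M=\infty$.

Choose a polynomial $\dot\mu$ within $\delta$ of $\dot\mu_0$ in $L^2$, and define
$$\dot F=D^\top\dot\theta+\dot\mu(T,\beta_0^\top Z),\qquad e=\dot F-\mathbb E\{(d\dot P_1/dP_1)\,\epsilon\mid T,Z\}.$$
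By A.2, (C.3) and (C.4), the function $e$ is bounded and $\|e\|\le C_1\delta$, with $C_1>0$ independent of $\delta$. Let $P^\pm$ be obtained from $P$ by adding $\pm e(T,Z)/(C_1\delta)$ to every response. Set
$$Q=(1-\eta)P+\frac\eta2R+\frac\eta4(P^++P^-),\qquad \dot Q=\dot P+\frac{C_1\delta}2(P^+-P^-).$$
Then $Q$, with $\min(N,M)$ visits, is an $\eta$-neighbor. The density $g=d\dot Q/dQ$ is bounded and centered, and $\mathbb E_Q(g\epsilon\mid T,Z)=\dot F$.

Under $(1+\tau g)Q$ the regression function is $F_0+\tau\dot F/\{1+\tau\mathbb E_Q(g\mid T,Z)\}$. Subtract this from $(\mu+\tau\dot\mu)(T,\beta(\theta_\tau)^\top Z)$ and call the difference $e_\tau$. By A.3, $\sup|e_\tau|=O(\tau^2)$.

Define $Q_\tau$ by drawing a subject from $(1+\tau g)Q$ and, with probability $|\tau|^{5/2}$, adding $|\tau|^{-5/2}e_\tau$ to its responses. Then $Q_\tau$ obeys (1.2) exactly, with the required link and index, and its second moments are bounded. Its total variation distance from $(1+\tau g)Q$ is $o(\tau^2)$. It is therefore a path with score $g$.

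(iii) *The lower bound.* We may assume $\sigma_v>0$. At $\tau/\sqrt n$, the last modification affects no subject with probability tending to one, so it can be ignored. The likelihood ratio of the data is then $\prod_i(1+\tau n^{-1/2}g_i)$, where $g_i$ is the conditional mean of $g$ given the observations on subject $i$. The $g_i$ are bounded and centered, with variance
$$\mathcal I_n=\sum_m\Pr\{\min(N,M)=m\}\,\|\dot Q_m\|_{Q_m}^2.$$
The norms are bounded and nondecreasing in $m$, so $\mathcal I_n$ has a limit $\mathcal I$ under A.1. The limit is positive because $\int a_0\epsilon\,d\dot Q_1=\dot\theta\ne0$. The experiments are thus locally asymptotically normal with information $\mathcal I$.

By (C.4) and the triangle inequality,
$$\|\dot Q_m\|_{Q_m}\le(1-\eta)^{-1/2}\|s_m^\circ\|+(2/\eta)^{1/2}(1+C_1)\delta.$$
By part (i), $\sum_m\Pr\{\min(N,M)=m\}\|s_m^\circ\|^2\le\sigma_v^2$. Hence
$$\mathcal I^{1/2}\le(1-\eta)^{-1/2}\sigma_v+(2/\eta)^{1/2}(1+C_1)\delta.$$

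In such experiments, the local asymptotic minimax risk over finite sets, for a parameter with derivative $x$, is at least $\mathbb E\rho\{N(0,x^2/\mathcal I)\}$ [van der Vaart and Wellner (1996), Theorem 3.11.5]. Here $x=v^\top\dot\theta=\sigma_v^2$. Letting $\delta\downarrow0$ gives
$$\mathcal R_\eta(\check\theta)\ge\mathbb E\rho\{N(0,(1-\eta)\sigma_v^2)\}.$$
The neighborhoods are nested, so the limit as $\eta\downarrow0$ exists, and the lower bound follows.

(iv) *Attainment.* Let $Q$ be any $\eta$-neighbor, with corresponding $\Phi_Q$, $\phi_Q^*$ and $V_Q$. The set $\mathcal A$, the functions $a_\zeta$ and the matrix $J$ are the same as for $P$. Consider any path through $Q$, with score $g$ and direction $\dot\theta$. For bounded $a\in\mathcal A$, the model gives
$$\mathbb E_\tau\int a\epsilon\,d\Lambda=\tau\,\mathbb E_\tau\{a(\dot\mu+D^\top\dot\theta)\}+O(\tau^2)=\tau\dot\theta+o(\tau).$$
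Along a path that is differentiable in quadratic mean, the mean of a variable with bounded second moments has derivative equal to its covariance with the score [Ibragimov and Has'minskii (1981), Section I.7]. Thus $\mathbb E_Q(g\int a\epsilon\,d\Lambda)=\dot\theta$.

Members of $\mathcal N$ have mean zero given $\Lambda$, and bounded $a$ are dense in $\mathcal A$. It follows that $\mathbb E_Q(\phi_Q^*g)=\dot\theta$. Apply Theorem 3.1 at $Q$, and Le Cam's third lemma to the likelihood ratio of $\Lambda_1,\dots,\Lambda_n$. Under $Q_{\tau/\sqrt n}$ we obtain $\sqrt n(\hat\theta-\theta_{\tau/\sqrt n})\to N(0,V_Q)$ in distribution. Hence
$$\mathcal R_\eta(\hat\theta)=\sup_Q\mathbb E\rho\{N(0,v^\top V_Qv)\}.$$

It remains to bound $V_Q$. Take $A_0$ from (B.1), and let $\xi^Q$ be the analogue of $\xi$ under $Q$. Since $A_0J=I$, the argument for (B.2) gives $v^\top V_Qv\le\mathbb E_Q(v^\top A_0\xi^Q)^2$. The constants in (3.1) and (3.2) change by $O(\eta)$, so the functions $A_0\xi^Q$ and $A_0\xi$ differ uniformly by $O(\eta)$.

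Couple the observations under $P$ and $Q$ so that they agree unless the subject comes from $P'$ or its visits are truncated. This exceptional event has probability at most $2\eta$. It contributes $O(\eta)$ to the second moment, because $a_\zeta$ is bounded, $N$ is independent of the subject and $\mathbb E_{P'}\epsilon^2\le\mathbb E_P\epsilon^2+1$. Therefore
$$\limsup_{\eta\downarrow0}\,\sup_Qv^\top V_Qv\le(\sigma_v+|v|\delta)^2.$$
Since $\delta$ is arbitrary, equality holds for $\hat\theta$. $\square$

*Proof of the first assertion of Theorem 3.3.* By (3.6), the function $a=\mathbb E(N\alpha_1\mid T_1,Z_1)$ belongs to $\mathcal A$. It suffices to show that $\mathbb E(\phi\phi^{*\top})=V$. In the dense case this follows from (3.3), since $\mathbb E(\phi\mid\Lambda)=\int a\epsilon\,d\Lambda$.

In the sparse case, symmetry gives $\mathbb E(\phi s)=\mathbb E(N\alpha_1\epsilon_1s_N)$. Iterating (C.1), we find
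$$\mathbb E(s_N\mid N,O_1,T_2,\dots,T_N)=s_1+\sum_{j=2}^N\iota(T_j).$$
The sum contributes nothing, because $\epsilon_1$ has mean zero given $N$, $Z_1$ and all the times. Hence $\mathbb E(\phi s)=\mathbb E(a\epsilon s_1)=Vv$ for every $v$. $\square$

## Appendix D: Auxiliary results

**Lemma D.1.** *Let $\|d\|_*\le C$, and let $U$ be a random point of $[0,1]\times[-1,1]$ with density at most $C$. Then $\|\nabla d(U)\|\le C'\|d(U)\|^{1/5}$, where $C'$ depends only on $C$.*

*Proof.* It suffices to treat $\|d(U)\|\le r$ with $0<r\le1$. Let $\partial d$ be one partial derivative. Cut each segment parallel to the corresponding axis into $O(r^{-1/5})$ intervals of length at most $r^{1/5}/(2C)$.

If $|\partial d|>r^{1/5}$ somewhere in an interval, then $|\partial d|\ge r^{1/5}/2$ throughout it. The part of that interval where $|d|\le r^{4/5}$ then has length at most $4r^{3/5}$. By Fubini's theorem and Chebyshev's inequality,
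$$\Pr\{|\partial d(U)|>r^{1/5}\}\le O(r^{2/5})+\Pr\{|d(U)|>r^{4/5}\}=O(r^{2/5}).$$
As $\partial d$ is bounded, $\mathbb E|\partial d(U)|^2=O(r^{2/5})$. $\square$

**Lemma D.2.** *Under A.1–A.5, with probability tending to one,*
$$\|\tilde\mu\|_*\le C,\qquad |\hat\theta_{(0)}-\theta_0|+\|(\tilde\mu-\mu)(T,\beta_0^\top Z)\|\le\delta_n.$$

*Proof.* The functions $F=\nu(T,\beta^\top Z)$ with $\|\nu\|_*\le1$ and $|\beta|=1$ have uniform-norm entropy $O(1/\delta)$ at scale $\delta$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. The classes $\{S(YF)\}$ and $\{S(F^2)\}$ thus have $L^2$ bracketing entropy $O(1/\delta)$ and envelopes bounded in $L^2$, uniformly in the law of $N$. The expected supremum of an empirical process is at most a constant times its bracketing integral (ibid., Theorem 2.14.2).

By homogeneity, apart from a term free of $(\beta,\nu)$, the average in (2.4) equals $\|F-F_0\|^2+O_p(|I_0|^{-1/2})(1+\|\nu\|_*^2)$ uniformly. Let $\tilde F=\tilde\mu(T,\tilde\beta^\top Z)$. Since $|I_0|^{-1/2}=o(\lambda)$, comparison with $(\beta_0,\mu)$ gives
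$$\|\tilde F-F_0\|^2+\lambda\|\tilde\mu\|_*^2\le\lambda\|\mu\|_*^2+o_p(\lambda)(1+\|\tilde\mu\|_*^2).$$
Hence $\|\tilde\mu\|_*\le C$ and $\|\tilde F-F_0\|\le C\lambda^{1/2}=o(\delta_n)$ with probability tending to one.

The lemma follows once we show that $|\beta-\beta_0|\le C'\|F-F_0\|$ whenever $\|\nu\|_*\le C$ and $\beta_1\ge0$. Suppose instead that $\|F_j-F_0\|/|\beta_j-\beta_0|\to0$ along some sequence. Compactness and A.5 force $\beta_j\to\beta_0$, and then $\|(\nu_j-\mu)(T,\beta_0^\top Z)\|\to0$. By Lemma D.1 the gradients converge in $L^2$ as well. Writing $\beta_j=\beta(\theta_j)$, we obtain, in $L^2$,
$$F_j-F_0=(\nu_j-\mu)(T,\beta_0^\top Z)+D^\top(\theta_j-\theta_0)+o(|\theta_j-\theta_0|).$$
Subtracting the conditional mean given $W$ yields $\|F_j-F_0\|\ge\{\lambda_{\min}(\Gamma)^{1/2}-o(1)\}|\theta_j-\theta_0|$, a contradiction. $\square$

The last lemma shows that any perturbation of the observed laws that respects (C.2) is approximately induced by a perturbation of the law of the subjects. It is related to signed versions of de Finetti's theorem [Kerns and Székely (2006)] and to signed representations of consistent families of marginals [Abramsky and Brandenburger (2011)]. Here we must also preserve the time marginal and control the information.

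**Lemma D.3.** *Let $M<\infty$. Let $s_0^\circ(B)$ and $s_k^\circ(O_1,\dots,O_k)$, $1\le k\le M$, be centered, symmetric and square integrable, and satisfy (C.2) for $0\le k<M$. For every $\delta>0$ there are a law $R$ on subjects with $R_1=P_1$, and a signed measure $\dot P$ of mass zero with bounded density relative to $R$, for which (C.4) holds.*

*Proof.* All measures are formed conditionally on $B$ and then averaged over $B$. Let $\bar\Lambda=\mathbb E(\Lambda\mid B)$. Let $\Pi$ be the Markov operator that keeps the time of a visit and redraws $(Z,Y)$ from $\bar\Lambda$ given that time, and let $\Delta=\mathrm{Id}-\Pi$. Note that $\Pi\Lambda=\bar\Lambda$.

For a function $b$ of one visit with $0\le b\le1$, define
$$\Lambda^b=b\Lambda+\Pi\{(1-b)\Lambda\}=\bar\Lambda+\Delta(b\Lambda).$$
Under $\Lambda^b$, a visit $O$ is kept with probability $b(O)$ and is otherwise redrawn. This is a valid subject, with time marginal $G$ and the same $B$. Let $P^b$ be its law.

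For a symmetric function $u$ of $k$ visits, or a function of $B$ when $k=0$, put
$$\mathcal T_{m,k}u=\sum_{E\subset\{1,\dots,m\},\ |E|=k}\{\Delta^{\otimes k}(uP_k)\}_E\otimes\bar\Lambda^{\otimes E^c}.$$
The subscript $E$ indicates the coordinates occupied, and the sum is zero if $k>m$. We need three facts.

First, expand $\mathrm{Id}=\Delta+\Pi$ in each coordinate of $s_m^\circ P_m$. By (C.2), applying $\Pi$ to the last coordinate of $s_{k+1}^\circ P_{k+1}$ gives $(s_k^\circ P_k)\otimes\bar\Lambda$. Hence
$$s_m^\circ P_m=\sum_{k=0}^M\mathcal T_{m,k}s_k^\circ\qquad(m\le M).\tag{D.1}$$

Second, $\Lambda^{1/2}=(\Lambda+\bar\Lambda)/2$, so $P_m^{1/2}=2^{-m}\sum_E(P_{|E|})_E\otimes\bar\Lambda^{\otimes E^c}$. Expanding $\Delta=\mathrm{Id}-\Pi$ writes $\mathcal T_{m,k}u$ as a signed sum of at most $3^m$ measures. Each is the image of $uP_k$ under a Markov kernel that sends $P_k$ to one of the components of $P_m^{1/2}$. Therefore
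$$\|\mathcal T_{m,k}u\|_{P_m^{1/2}}\le3^m2^{m/2}\|u\|.\tag{D.2}$$

Third, expanding $(\Lambda^{xb})^{\otimes m}$ gives
$$P_m^{xb}=\sum_{k=0}^Mx^k\,\mathcal T_{m,k}(b^{\otimes k})\qquad(0\le x\le1,\ m\le M).\tag{D.3}$$
By polynomial interpolation at $x=0,1/M,\dots,1$, each $\mathcal T_{m,k}(b^{\otimes k})$ is a linear combination of the corresponding $P_m^{xb}$, with coefficients that do not depend on $m$.

By polarization, the functions $b^{\otimes k}$ with $0\le b\le1$ span all symmetrized products of indicators. Their span is thus dense among the symmetric functions in $L^2(P_k)$. Choose $u_k$ in this span with $\|u_k-s_k^\circ\|\le\delta'$ for $1\le k\le M$, and a bounded centered $u_0(B)$ with $\|u_0-s_0^\circ\|\le\delta'$. By (D.3), there is a finite combination
$$\dot P=u_0(B)P^0+\sum_{l=1}^{r}c_lP^{b_l}\qquad\text{with}\qquad \dot P_m=\sum_{k=0}^M\mathcal T_{m,k}u_k\quad(m\le M).$$
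It has mass zero, because $u_0$ is centered and $\Delta$ annihilates total mass. With $b_0=0$, let
$$R=\frac12P^{1/2}+\frac1{4(r+1)}\sum_{l=0}^r(P^{b_l}+P^{1-b_l}).$$
Then $\dot P$ has a bounded density relative to $R$. Since $\Lambda^b+\Lambda^{1-b}=\Lambda+\bar\Lambda$, we have $R_1=P_1$. Finally, $R_m\ge\frac12P_m^{1/2}$, so (D.1) and (D.2) give
$$\|\dot P_m-s_m^\circ P_m\|_{R_m}\le(M+1)\,3^M2^{(M+1)/2}\,\delta'.$$
A sufficiently small $\delta'$ gives (C.4). $\square$
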